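# Pseudo-transient Continuation with Unsafeguarded SER Time Steps Can Fail Almost Everywhere on a Convex Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pseudo-transient continuation (Ψtc) with switched evolution relaxation (SER) is used to reach the limit of a continuous optimization method without tracking its trajectory. With the exact Hessian, the Euclidean norm, no cap on the time step and no step rejection, it is Newton's method with the Hessian shifted by $c\|\nabla f\|_2I$, where $c$ is fixed by the initial data. We construct a strictly convex, coercive polynomial in two variables, with zero Hessian at its minimizer, on which this iteration fails to converge for every $c>0$ and almost every starting point. For all large $c$, which corresponds to small initial time steps, the gradient is bounded away from zero along almost every orbit. On the same polynomial, every trajectory of the continuous Newton-type method of Zhang, Kelley and Liao converges. Thus analyticity and strict convexity cannot replace nonsingularity in the convergence theory of Ψtc. No such example exists in one variable.

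**Key words:** *unconstrained optimization, continuous method, pseudo-transient continuation, regularized Newton method, singular minimizer*

**Mathematics Subject Classification:** *65K10, 90C25, 37N40*

## 1 Introduction

This paper concerns the numerical realization of continuous methods for the problem

$$\min_{x\in R^n}f(x).\tag{1.1}$$

Zhang, Kelley and Liao [19] proposed the ordinary differential equation (ODE)

$$\frac{dx}{dt}=-\alpha(x)(\nabla^2f(x))^{-1}\nabla f(x)-(1-\alpha(x))\nabla f(x),\tag{1.2}$$

where $\alpha$ rises from 0 to 1 as the smallest Hessian eigenvalue $\lambda_{\min}(x)$ crosses an interval $[\delta_1,\delta_2]\subset(0,\infty)$. If $f$ is real analytic and coercive, every trajectory converges to a stationary point, however singular the Hessian is there ([19], Theorem 3.6).

To find the limit quickly, they used pseudo-transient continuation with the SER rule of [15],

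$$x_{i+1}=x_i-(\xi_i^{-1}I+\nabla^2f(x_i))^{-1}\nabla f(x_i),\qquad \xi_{i+1}=\xi_i\frac{\|\nabla f(x_i)\|}{\|\nabla f(x_{i+1})\|},\tag{1.3}$$

both alone and combined with Newton steps. We take the norm to be Euclidean. The product $\xi_i\|\nabla f(x_i)\|$ is constant, so (1.3) iterates the map

$$T_c(x)=x-(\nabla^2f(x)+c\|\nabla f(x)\|I)^{-1}\nabla f(x),\qquad c=\frac1{\xi_0\|\nabla f(x_0)\|}.\tag{1.4}$$

We ask whether the convergence theorem for analytic functions carries over from the ODE to this solver when $\xi_0$ is small.

Kelley and Keyes [9] proved that Ψtc converges for small $\xi_0$ under stability hypotheses that require a nonsingular Jacobian at the limit. Extensions appear in [2, 6], and Deuflhard [3] treated singularities caused by dynamical invariants. In convex optimization, the shift in (1.4) was studied by Li et al. [10], who obtained local quadratic convergence under an error bound, and by Polyak [16], who obtained global convergence with damped steps. Doikov [4] proved that the full-step iteration (1.4) converges globally for large $c$ on quasi-self-concordant functions with bounded level sets. Full steps also work with shifts proportional to $\|\nabla f\|^{1/2}$ or $\|\nabla f\|^{2/3}$ for convex functions with Lipschitz second or third derivative, respectively [14, 5]. For the first power, the method of [5] adapts $c$ by backtracking.

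On the negative side, attracting cycles of Newton's method are classical (see [17]), and Griewank and Osborne [7] found divergent and chaotic Newton iterations at irregular singularities. Convex counterexamples of finite smoothness are known for Newton's method with line search [8] and for the Newton flow [1]. These examples do not address (1.4), where a large $c$ makes every step short.

Here we construct one strictly convex polynomial on $R^2$ for which (1.4) fails for *every* $c>0$ from *almost every* starting point (Theorem 3.5). To our knowledge, no example with this property was known.

The polynomial has a narrow curved valley that leads to its minimizer. Away from the valley floor, (1.4) takes a Newton step across the valley and hardly moves along it. We arrange that these transversal steps have an attracting 2-cycle, on which the iterates drift away from the minimizer. An orbit may instead settle towards the floor. Its residual then becomes so small that SER allows a long step, and the curvature of the floor throws the orbit into the basin of the cycle. The main work is to achieve this with a convex polynomial, and to show that only a null set of orbits escapes.

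Section 2 constructs the polynomial, with the one-variable proofs deferred to the Appendix. Section 3 proves nonconvergence, Section 4 applies the result to the solvers of [19], and Section 5 concludes.

## 2 A Convex Polynomial

We write $A\asymp B$ if $A/B$ lies between two positive constants. The letter $C$ denotes positive constants, and $N^n$ is the $n$th iterate of a map $N$.

The example has the form

$$f(u,v)=v^{3m}F(w),\qquad w=u/v^3-K,\tag{2.1}$$

where $F$ is a polynomial of even degree $m$. To $F$ and $K$ we attach the functions

$$N=w-\frac{F'}{F''},\quad R=mF-(m-1)\frac{F'^2}{F''},\quad E=mF-(w+K)F',\quad S=9(m-1)R+6E.$$

They satisfy

$$N'=F'F'''/F''^2,\qquad R'=F'\,[(m-1)N'-(m-2)].\tag{2.2}$$

For $v\ne0$, write a displacement as $\Delta=\big(v^3(\sigma-3(w+K)\tau),\,-v\tau\big)$. Direct differentiation gives

$$\begin{aligned}\nabla f^T\Delta&=v^{3m}(F'\sigma-3mF\tau),\\ \Delta^T\nabla^2f\,\Delta&=v^{3m}\big(F''\sigma^2-6(m-1)F'\sigma\tau+(9m(m-1)F+6E)\tau^2\big).\end{aligned}\tag{2.3}$$

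Hence $\nabla^2f$ is positive definite wherever $v\neq0$, $F''>0$ and $S>0$.

We assemble $F$ from two models. The first supplies the cycle. Its associated functions, formed with $K=0$, carry the subscript 0.

**Lemma 2.1.** *For every large even $m$ there are $\beta>1$ and $\gamma>0$ such that an even polynomial $F_0$ with*

$$F_0''(w)=w^6(\beta-w^2)^2+\gamma w^{m-2}$$

*has the following properties.*

*(i) $F_0'''$ has exactly two positive zeros, $a<1$ and $1$, both simple, and $N_0(1)=-1$.*

*(ii) There is $r\in(a,1)$ with $N_0(r)=-r$ and $N_0'(r)<-1$. We have $|N_0(w)|<|w|$ if $0<|w|<r$ or $|w|>1$. Orbits starting in $r<|w|\le1$ stay there and converge to the cycle $\{1,-1\}$.*

*(iii) If $F_0(0)$ is chosen so that $-F_0'(1)/4\le R_0(1)\le0$, then $F_0(0)>0$, $S_0>0$ on the real line, and $R_0'<0$ on $(0,1]$.*

*Proof.* See the Appendix. □

The second model acts on a much smaller scale and sends selected points towards the cycle. Put

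$$k(\tau)=1-\frac{1-3\tau}{(1-\tau)^3}=\frac{\tau^2(3-\tau)}{(1-\tau)^3},\qquad \tau_1=\frac1{3m-1},\qquad \tau_2=\frac1{6m-7}.$$

Since $k(\tau_1)/k(\tau_2)\to4$ as $m\to\infty$, we can fix $m\ge14$ so that Lemma 2.1 holds and this ratio lies in $(3,4.5)$. For $\nu\ge1$ let

$$q(s)=(s^2-1)^2(s^2+\nu),\qquad p(s)=\int_0^sq,\qquad N_*(s)=s-p(s)/q(s).$$

**Lemma 2.2.** *There are $\nu\ge1$, numbers $1=s_0<s_1<\cdots\to\infty$ and an index $j$ such that*

$$N_*(s_{i+1})=s_i\quad(i\ge0),\qquad s_{j+7}/s_j=k(\tau_1)/k(\tau_2).$$

*If the $N_*$-orbit of a real $s$ avoids $\pm1$ and does not converge to 0, then it visits $(-2,2)$ infinitely often, and $|(N_*^n)'(s)|\to\infty$ along these visits.*

*Proof.* See the Appendix. □

Fix such $\nu$ and $j$. Given a small $\zeta>0$, choose $F_0(0)$ so that $R_0(1)=-\zeta^{7/4}$. For $0<\theta\le\zeta^2$ put $K=\theta s_j/k(\tau_2)$, and define $F$ by $F(0)=F_0(0)$, $F'(0)=0$ and

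$$F''(w)=\theta^6\big[q(w/\theta)+p(1)\theta\big](\beta-w^2)^2+\gamma\big[(w+K)^{m-2}-(m-2)K^{m-3}w\big].\tag{2.4}$$

The coefficients of $F-F_0$ are $O(\theta)$, uniformly in $\zeta$.

Let $\mathcal I=[-1-\zeta,1+\zeta]$ and $U=\{w:||w|-1|\le\zeta\}$. Let $\mathcal B$ consist of the points of $\mathcal I$ whose $N$-orbit enters the interior of $U$, and $\mathcal B_0$ of those whose orbit converges to 0. Put $X=\mathcal I\setminus(\mathcal B\cup\mathcal B_0)$.

**Theorem 2.3.** *For every small $\zeta$ there are arbitrarily small $\theta$ for which the following hold.*

*(a) $F$, $F''$ and $S$ are positive, and $R,E=O(|w|^{12})$ at infinity. The polynomial (2.1) is strictly convex and coercive, with minimizer 0.*

*(b) $N(\mathcal I)\subset\operatorname{int}\mathcal I$ and $\sup_{w\notin\mathcal I}|N(w)/w|<1$. Near 0, $N(w)=bw^3+O(w^4)$ with $b<0$.*

*(c) $N(U)\subset\operatorname{int}U$, $|N'|<1$ on $U$, and all orbits in $U$ converge to a 2-cycle on which $R<0$. Moreover $R>0$ for $|w|\le1-\zeta$.*

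*(d) $\mathcal B$ contains every nonzero critical point of $N$ in $\mathcal I$. It also contains $-Kk(\tau_1)$ and $-Kk(\tau_2)$, which lie in $(-1,0)$.*

*(e) There are $C$ and $\lambda>1$ with $|(N^n)'|\ge C^{-1}\lambda^n$ on $X$ for all $n$.*

*Proof.* See the Appendix. □

The sets $\mathcal B$ and $\mathcal B_0$ are relatively open, so $X$ is compact, and $N(X)\subset X$. From now on $f$ is this polynomial. One more smallness condition on $\zeta$, independent of $\theta$ and $c$, is imposed in the proof of Theorem 3.5.

## 3 Nonconvergence Analysis

Fix $c>0$ and write $T=T_c$, with $T(0)=0$. Constants may depend on $f$ and $c$. Since $f$ is even, $T$ is odd, so we work in the half-plane $v>0$ with coordinates $(w,v)$.

Put $z=w+K$, $\Gamma=(F'^2+9v^4E^2)^{1/2}$ and $\kappa=c\Gamma v^3$. Then $\|\nabla f\|=v^{3m-3}\Gamma$, and the shift adds

$$v^{3m}\big(\kappa(\sigma-3z\tau)^2+c\Gamma\tau^2/v\big)$$

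to the quadratic form in (2.3). Minimizing the shifted quadratic model gives

$$\sigma=\frac{-F'+3((m-1)F'+\kappa z)\tau}{F''+\kappa},\qquad\tau=\frac A{B+c\Gamma/v},\tag{3.1}$$

where

$$A=3\,\frac{F''R+\kappa E}{F''+\kappa},\qquad B=S+\frac{9\kappa F''}{F''+\kappa}\Big(z-(m-1)\frac{F'}{F''}\Big)^2>0.$$

The new point is

$$w_+=\frac{(1-3\tau)w+\sigma}{(1-\tau)^3}-Kk(\tau),\qquad v_+=(1-\tau)v.\tag{3.2}$$

Near any $(w,0)$ with $w\ne0$ these formulas are analytic, and

$$w_+=N(w)+O(v),\qquad v_+=v-\frac{3R(w)}{c|F'(w)|}v^2+O(v^3).\tag{3.3}$$

Near $w=0$ we need a different expansion. By Theorem 2.3(b), fix $d>0$ so small that $N$ maps $[-d,d]$ injectively into itself, with $wN'/N\ge2.95$ there. Put

$$\eta=\frac{3mF(0)}{cF''(0)}\,v.$$

We have $3R(0)=3mF(0)$ and $S(0)=3m(3m-1)F(0)$. After decreasing $d$ if necessary, for $|w|\le d$ and small $v$ we obtain

$$\frac1\tau=\Big(3m-1+\frac{|w|}\eta\Big)\big(1+O(|w|+v)\big),\tag{3.4}$$

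$$w_+=\Phi(w,\tau)+O(v^3),\qquad \Phi=\frac{(1-3(m-1)\tau)N(w)+3(m-2)\tau w}{(1-\tau)^3}-Kk(\tau).\tag{3.5}$$

Let $Q_h=\mathcal I\times(0,h]$, and let $\Sigma_h$ be the set of points whose whole forward orbit lies in $Q_h$. Thus $T(\Sigma_h)\subset\Sigma_h$. We write $|\Sigma_h|$ for its measure with respect to $dw\,dv$. Our aim is to show that $|\Sigma_h|=0$.

**Lemma 3.1.** *For small $h$, $T(Q_h)\subset\mathcal I\times(0,\infty)$, and every point $(u,v)$ with $v>0$ that is close enough to the origin has an iterate in $Q_h$.*

*Proof.* For $|w|\ge d$ the first claim follows from (3.3) and Theorem 2.3(b). For $|w|\le d$ we have $0<\tau\le\tau_1+O(d+h)$, so $|w_+|\le Kk(\tau_1)+O(d+h)<1$ when $d$ and $h$ are small.

Let $w\notin\mathcal I$ and $v\le1$. Then $\Gamma\asymp|w|^{m-1}$, $F''\asymp|w|^{m-2}$ and $A=O(|w|^{12})$. Hence $\tau=O(v/|w|)$ and $\kappa/F''=O(|w|v^3)$. Both $v$ and $|w|v^3=|u-Kv^3|$ tend to 0 at the origin, so $w_+=N(w)+o(|w|)$.

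Thus $|w|$ decreases geometrically until $w\in\mathcal I$. Meanwhile the values $|\tau|$ have sum $O(v)$, so $v$ at most doubles and $|w|v^3$ stays small. □

**Lemma 3.2.** *If $Y\subset\mathcal B$ is compact, then for small $h$ no point of $\Sigma_h$ has $w\in Y$.*

*Proof.* Choose a compact neighborhood $U'$ of the cycle with $N(U')\subset\operatorname{int}U'$ and $R<0$ on $U'$. Some iterate of $N$ maps $Y$ into $\operatorname{int}U'$, and the intermediate images avoid 0. By (3.3), for small $h$, an orbit in $\Sigma_h$ that starts with $w\in Y$ eventually has $w\in U'$ at every step. Then $v_+\ge v+v^2/C$ at every step, which contradicts $v\le h$. □

The next lemma controls the orbits near the valley floor. It rests on the inequality $\frac12+\frac13<1$, as does McMullen's study of singularly perturbed power maps [11].

**Lemma 3.3.** *There is $C$ such that, for all small $h$,*

$$\int_{\Sigma_h}\frac{dw\,dv}{|w|}\le C|\Sigma_h|.$$

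*Proof.* Below, $o(\cdot)$ refers to $h\to0$, and $\eta_+=(1-\tau)\eta$.

*Step 1: excluded zones.* If $|w|/\eta$ is bounded, (3.4) and (3.5) give

$$w_+=-Kk\big(1/(3m-1+|w|/\eta)\big)+o(1).$$

The values $|w|/\eta=0$ and $|w|/\eta=3(m-2)$ correspond to $\tau_1$ and $\tau_2$. By Theorem 2.3(d) and Lemma 3.2, there is $\delta>0$ such that $\Sigma_h$ misses the zones

$$|w|/\eta\le\delta,\qquad \big||w|/\eta-3(m-2)\big|\le\delta.\tag{3.6}$$

If $M\eta^{1/2}\le|w|\le\eta^{1/3}/M$, the same formulas give $|w_+|/\eta_+=3(m-2)+O(M^{-2})+o(1)$. For a large fixed $M$, the set $\Sigma_h$ therefore misses this zone too. Its part in $|w|\le d$ is covered by

$$Z_0^\pm=\{\delta\eta\le\pm w<M\eta\},\quad Z_1^\pm=\{M\eta\le\pm w\le M\eta^{1/2}\},\quad Z_2^\pm=\{\eta^{1/3}/M\le\pm w\le d\}.$$

*Step 2: the Jacobian.* Fix any $L>1$ and let $\eta/L\le|w|\le d$. Write $\Gamma=|F'|(1+9v^4E^2/F'^2)^{1/2}$. For small $h$ we have $v^4/w^2\le|w|$ and $v^3\le|w|$. Hence the relative error in (3.4) is $O(|w|)$, and it remains so after applying $w\partial_w$ or $v\partial_v$. Likewise the error in (3.5) remains $O(v^3)$. Therefore

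$$w\tau_w=-\tau(\chi+O(|w|)),\qquad v\tau_v=O(\tau),\qquad\chi:=\frac{|w|}{(3m-1)\eta+|w|}=1+O(\tau).$$

The Jacobian determinant $J$ of $(w,v)\mapsto(w_+,v_+)$ satisfies

$$wJ=w\Phi_w(1-\tau-v\tau_v)+(1-\tau)\Phi_\tau\,w\tau_w+O(v^3),$$

where

$$w\Phi_w=wN'+3(m-2)\tau w+O(\tau|w|^3+\tau^2|w|),$$

$$\Phi_\tau=3(m-2)w-\frac{6K\tau}{(1-\tau)^4}+O(|w|^3+\tau|w|).$$

The terms $3(m-2)\tau w$ cancel, which leaves

$$wJ=wN'+\frac{6K\chi\tau^2}{(1-\tau)^3}+O(\tau w^2+\tau^2|w|+v^3).$$

Using (3.4) and $|wN'|\asymp|w|^3$, we obtain

$$wJ=(1+o(1))\cdot\begin{cases}6K\chi\tau^2/(1-\tau)^3,&\eta/L\le|w|\le L\eta^{1/2},\\ wN'(w),&\eta^{1/3}/L\le|w|\le d.\end{cases}\tag{3.7}$$

It follows that $T$ is injective on each of the six zones. Indeed, $\partial v_+/\partial v>0$ and $0<\tau<1/2$, so two points of a zone with the same $v_+$ are joined by a graph $v=v(w)\in[v_+,2v_+]$ on which $v_+$ is constant. For suitable $L$ this graph lies in one of the regions in (3.7). Along it $dw_+/dw=J/(\partial v_+/\partial v)\ne0$.

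*Step 3: change of variables.* Let $\ell$ be the restriction of $dw\,dv/|w|$ to $\Sigma_h$. It is finite by (3.6). Clearly $\ell(|w|>d)\le|\Sigma_h|/d$. On $Z_0^\pm$ we have $|wJ|\ge1/C$, so injectivity and $T(\Sigma_h)\subset\Sigma_h$ give $\ell(Z_0^\pm)\le C|\Sigma_h|$.

Put $P=-Kk(\tau)$ on $Z_1^\pm$ and $P=N(w)$ on $Z_2^\pm$. On each of these zones $P$ has constant sign. Also $w_+=P+O(\eta)$, with a constant independent of $M$ once $h$ is small, and $|P|\ge\eta/C_M$ for some $C_M$. By (3.7),

$$|wJ/P|\ge2\chi-o(1)\ \text{ on }Z_1^\pm,\qquad|wJ/P|\ge2.95-o(1)\ \text{ on }Z_2^\pm,$$

and $\chi\ge M/(M+3m)$ on $Z_1^\pm$.

The Jacobian of $T$ with respect to $dw\,dv/|w|$ is $|wJ/w_+|$, which is thus bounded below on these zones. So the points with $|w_+|<M\eta_+$ have $\ell$-measure at most $C\ell(Z_0^+\cup Z_0^-)\le C|\Sigma_h|$. At the other points, if $M$ was chosen large enough, $w_+$ has the sign of $P$, and $|wJ/w_+|$ is at least $1.9$ on $Z_1^\pm$ and at least $2.9$ on $Z_2^\pm$. With $\ell^*=\max_\pm\ell(Z_1^\pm\cup Z_2^\pm)$ we conclude that

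$$\ell^*\le\Big(\frac1{1.9}+\frac1{2.9}\Big)\ell^*+C|\Sigma_h|.$$

The coefficient is less than $0.88$, so $\ell^*\le C|\Sigma_h|$. □

**Lemma 3.4.** *$|\Sigma_h|=0$ for all small $h$.*

*Proof.* We pass to a limit measure, in the spirit of Sullivan's conformal measures [18]. The sets $\Sigma_h$ increase with $h$, so if the claim fails then $|\Sigma_h|>0$ for all $h$. Project the normalized area on $\Sigma_h$ to $\mathcal I$, and let the probability measure $\mu$ be a weak limit of these projections along a sequence $h\to0$. Lemmas 3.2 and 3.3 give $\mu(\mathcal B)=0$ and $\int d\mu/|w|<\infty$.

Let $Y\subset\operatorname{int}\mathcal I$ be a compact interval on which $(N^n)'\ne0$. Since $N'(0)=0$, the sets $N^i(Y)$ with $i<n$ avoid 0. By (3.3), $T^n$ extends to a diffeomorphism near $Y\times\{0\}$, with Jacobian $(N^n)'$ at $v=0$. Apply the change of variables formula to the part of $\Sigma_h$ over a slightly larger open interval, let $h\to0$, and then shrink the interval. This gives

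$$\mu(Y)\,\min_Y|(N^n)'|\le\mu(N^n(Y)).\tag{3.8}$$

Applying (3.8) with $n=1$ to fine partitions of $[-d,d]\setminus\{0\}$ yields

$$2.95\int_{[-d,d]}\frac{d\mu}{|w|}\le\int_{[-d,d]}\frac{d\mu}{|w|}.$$

Hence $\mu([-d,d])=0$. By Theorem 2.3(d), an orbit in $\mathcal B_0$ meets no critical point before entering $(-d,d)$. So (3.8) gives $\mu(\mathcal B_0)=0$, and $\mu(X)=1$.

Theorem 2.3(e) and the bounded distortion of smooth maps near an expanding compact set ([12], Chapter III) provide a constant $C$ with the following property. For $w\in X$ and small $\rho$, there is $n$ such that $C^{-1}\le\rho|(N^n)'|\le C$ on $Y=[w-\rho,w+\rho]$. By (3.8), $\mu(Y)\le C\rho$, so $\mu$ is absolutely continuous.

The set $X$ contains no interval, since the images of such an interval would have unbounded length. By compactness, every interval of length at least $2/C$ contains a subinterval of fixed length that misses $X$. Pulling this subinterval back to $Y$ shows that $X$ has no Lebesgue density point. Thus $X$ is null, which contradicts $\mu(X)=1$. □

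We can now prove the main result.

**Theorem 3.5.** *There are a strictly convex, coercive polynomial $f$ on $R^2$ and a constant $c_0>0$ such that the iterates $x_{i+1}=T_c(x_i)$ of (1.4) satisfy the following.*

*(i) For every $c>0$ there is $\epsilon>0$ such that $\limsup_i\|\nabla f(x_i)\|\ge\epsilon$ for almost every $x_0\in R^2$.*

*(ii) For every $c\ge c_0$, $\inf_i\|\nabla f(x_i)\|>0$ for almost every $x_0\in R^2$.*

*In particular, for every $c>0$ the sequence $x_i$ fails to converge for almost every $x_0$.*

*Proof.* Take $h$ as in Lemmas 3.1 and 3.4. Regard $\Sigma_h$ as a subset of the $(u,v)$-plane, and put $\mathcal Z=\{v=0\}\cup\Sigma_h\cup(-\Sigma_h)$. This set is null.

The map $T$ is analytic on the connected set $R^2\setminus\{0\}$, and by (3.3) its Jacobian is not identically zero. It is therefore a local diffeomorphism outside a null set, and preimages of null sets are null. So almost every orbit avoids $\mathcal Z$. We consider only such orbits. By convexity, $\|\nabla f\|$ is bounded below outside every neighborhood of 0.

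(i) By Lemma 3.1, an orbit that eventually stays in a sufficiently small ball about 0 eventually stays in $Q_h$ or in its reflection. It then meets $\mathcal Z$. Hence our orbits lie outside this ball infinitely often. They cannot converge to another point either, because 0 is the only fixed point of $T$.

(ii) Put $y=cv^3$. We first show that an orbit starting with $w\in U$ and $0<y\le\zeta^{3/2}/2$ stays away from the origin. In this argument the constants are independent of $\zeta$, $\theta$ and $c\ge1$.

Let $w\in U$ and $y\le\zeta^{3/2}$. Then $\Gamma,F'',E\asymp1$ and $\kappa\asymp y$; for $E$, note that $E_0(1)=R_0(1)+(2m-3)F_0'(1)$. Also $|\tau|\le C/c\le\zeta^2$ if $c_0$ is large, so $y/2\le y_+\le2y$. By (3.1) and (3.2),

$$w_+=N(w)+\frac{\kappa F'}{F''(F''+\kappa)}+O(\zeta^2).$$

Since $N_0(\pm1)=\mp1$, $N_0'(\pm1)=0$ and $\theta\le\zeta^2$, this gives

$$1-C(\zeta^2+y)\le|w_+|\le1+C\zeta^2.\tag{3.9}$$

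Thus $w_+\in U$ if $\zeta$ is small. From the first iterate on, (3.9) has two consequences for small $\zeta$.

- We have $R\ge-\zeta^{7/4}-C\zeta^2$. So $A>0$, and $y$ decreases, whenever $y\ge\zeta^{3/2}/2$.
- If $y\le\zeta^2$, then (3.9) at the preceding step gives $R\le-\zeta^{7/4}+C\zeta^2$. So $A<0$, and $y$ increases.

By induction $w\in U$ and $y\le\zeta^{3/2}$ forever, and $y$ is bounded away from 0, as claimed.

Now take $h$ so small that $ch^3\le\zeta^{3/2}/2$ and that $A>0$ on the part of $Q_h$ with $w\notin U$. Theorem 2.3(c) permits this. Suppose that $\inf_i\|x_i\|=0$. Up to reflection, the orbit enters $Q_h$. While $w\notin U$, the value of $v$ decreases and the orbit remains in $Q_h$. By the preceding argument it never reaches $w\in U$. So it meets $\mathcal Z$, a contradiction. □

## 4 Pseudo-transient Continuation

For our polynomial, every trajectory of (1.2) converges to the minimizer, for all $\delta_2>\delta_1>0$, by Theorem 3.6 of [19]. The solvers behave differently. By the *combined method* ([19], Section 5.2) we mean the iteration that takes the Newton step if $\lambda_{\min}(x_i)>\delta_2$ and the Ψtc step otherwise, with $\xi_i$ updated by SER at every iteration.

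**Corollary 4.1.** *Let $f$ be as in Theorem 3.5 and let $\delta_2>0$. For almost every $(x_0,\xi_0)\in R^2\times(0,\infty)$, neither (1.3) nor the combined method converges. For almost every pair with $\xi_0\|\nabla f(x_0)\|\le1/c_0$, the gradients along (1.3) are bounded away from zero.*

*Proof.* The map $(x_0,\xi_0)\mapsto(x_0,c)$ is a diffeomorphism for $x_0\ne0$. So the claims about (1.3) follow from Theorem 3.5 and Fubini's theorem.

Since $\nabla^2f(0)=0$, the combined method equals $T_c$ near 0. The proof of Theorem 3.5(i) therefore applies, provided the Newton map $T_0$ pulls null sets back to null sets on $v\ne0$. For $c=0$, (3.1) and (3.2) give $\tau=3R/S$ and make $w_+$ a rational function of $w$ alone. Its value at 0 is $-Kk(\tau_1)=O(\theta)$, while its value at a zero of $R$ in $U$ lies in $U$. So it is not constant, and the Jacobian $(1-\tau)\,dw_+/dw$ vanishes only on a null set. □

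Two variables are necessary.

**Proposition 4.2.** *Let $f$ be a convex real analytic function of one variable with a unique minimizer $x^*$. For all large $c$, the iterates of $T_c$ converge to $x^*$ from every starting point.*

*Proof.* By Taylor expansion there is $\rho>0$ with $|f'(x)|\le\frac32f''(x)|x-x^*|$ for $|x-x^*|\le\rho$. The step points towards $x^*$ and has length $|f'|/(f''+c|f'|)\le1/c$. For $c\ge1/\rho$ this length lies in $(0,\frac32|x-x^*|]$ for every $x\ne x^*$. Hence $|T_c(x)-x^*|<|x-x^*|$, and continuity gives convergence. □

## 5 Concluding Remarks

Analyticity guarantees convergence of the continuous Newton-type method on coercive functions. It does not guarantee convergence of (1.3), even for a strictly convex polynomial, and neither a small initial time step nor a random starting point repairs this. The same example shows that quasi-self-concordance in [4] cannot be replaced by strict convexity and analyticity.

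The construction proves existence: we have not computed an admissible degree, and we make no claim about how often such behavior occurs in practice. The lower bound in Theorem 3.5(ii) depends on $x_0$ and $c$. The results do not cover variants that cap the time step or reject steps. Nor do they settle the case of a shift $c\|\nabla f\|^p$ with fixed $c$ and $2/3<p<1$.

## Appendix

**Proof of Lemma 2.1.** Here $o(1)$ refers to $m\to\infty$, and constants are independent of $m$. Write $\beta=1+t$ and $F_0=G+\gamma w^m/(m(m-1))$, so that $G''=w^6(\beta-w^2)^2$.

(i) We impose $F_0'''(1)=0$ by setting $(m-2)\gamma=-G'''(1)=4t-6t^2$. The condition $N_0(1)=-1$ means $F_0'(1)=2F_0''(1)$, that is,

$$\frac{13}7t^2-\frac4{63}t-\frac8{693}=\frac\gamma{m-1}-2\gamma=O(1/m).$$

The left side is negative at $t=0.09$ and positive at $t=0.1$. So there is a solution between these values for large $m$. By Descartes' rule, $F_0'''$ has at most two positive zeros, counted with multiplicity. One is 1 and another is $a=\sqrt{3\beta/5}+o(1)<0.9$.

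(ii) By (2.2), $N_0$ increases on $[0,a]$, decreases on $[a,1]$ and increases afterwards. Also $N_0(w)<w$ for $w>0$. Descartes' rule shows that $2wF_0''-F_0'=F_0''\,(w+N_0)$ has at most two positive zeros, with multiplicity. The function $w+N_0$ is positive at $a$ and vanishes at 1 with derivative 1. It therefore has exactly one other positive zero $r\in(a,1)$, which is simple, and on $(0,\infty)$ it is negative exactly on $(r,1)$. On that interval $-N_0$ is increasing and $w<-N_0(w)<1$. All claims in (ii) follow.

(iii) Since $G''$ is log-concave on $(0,1]$, at points where $G'''>0$ we have

$$G'(w)\le G''(w)\int_0^w\exp\Big((s-w)\frac{G'''(w)}{G''(w)}\Big)ds<\frac{G''(w)^2}{G'''(w)}.$$

The ratio $G'G'''/G''^2$ tends to $6/7$ at 0. So its supremum on $(0,1]$ is less than 1, uniformly for $t\in[0.09,0.1]$. On $(0,0.9]$ this ratio differs from $N_0'$ by $o(1)$, and on $[0.9,1]$ we have $N_0'\le0$. By (2.2), $R_0'<0$ on $(0,1]$.

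On $[1,1+\frac1{4m}]$ we have $N_0'\ge0$, so $R_0'\ge-mF_0'$. Hence $R_0$ falls there by at most $(\frac14+o(1))F_0'(1)$.

For $w\ge1+\frac1{4m}$, the derivative $R_0'$ has the sign of $(m-1)F_0'F_0'''-(m-2)F_0''^2$, which equals

$$(m-1)G'G'''-(m-2)G''^2+\gamma w^{m-3}\big[w^2G'''-2(m-2)wG''+(m-1)(m-2)G'\big].$$

After division by $mG'$ this becomes

$$(1+O(1/m))\,|G'''(1)|\,w^{m-3}-H(w)+O(w^9/m),\qquad H=G''^2/G'-G'''.$$

Here $H(1)=|G'''(1)|+t^2/2+o(1)<1.02\,|G'''(1)|$, and $H'=O(w^8)$ for $w\ge1$. So $H+O(w^9/m)\le1.1\,|G'''(1)|\,w^C$ for $w\ge1$. Since $w^{m-3-C}\ge\exp(1/4)-o(1)>1.2$, we obtain $R_0'>0$.

Thus $R_0\ge-(\frac12+o(1))F_0'(1)$ everywhere. From $R_0(1)=mF_0(1)-2(m-1)F_0'(1)$ and convexity,

$$F_0(0)\ge F_0(1)-F_0'(1)=(1+o(1))F_0'(1).$$

Finally $E_0=mG-wG'\ge(m-C)G\ge(m-C)F_0(0)$. Hence $S_0\ge m(6-\frac92-o(1))F_0'(1)>0$. □

**Proof of Lemma 2.2.** Dividing $q$ by $\nu$ lets us include $\nu=\infty$. For $\nu\in[1,\infty]$, the map $N_*$ is an increasing bijection from $(1,\infty)$ onto the real line, with $N_*(s)<s$. This defines $s_i\uparrow\infty$, depending continuously on $\nu$.

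As $i\to\infty$, the ratio $s_{i+7}/s_i$ tends to $(7/6)^7<3$ for $\nu=1$ and to $(5/4)^7>4.5$ for $\nu=\infty$. For a large $j$, the intermediate value theorem gives the required finite $\nu$.

Now view $N_*$ as a rational map of the Riemann sphere. The zeros of $p$ are attracting fixed points, and $\infty$ is a repelling fixed point. Every critical point is a zero of $p$ or of $q'=2s(s^2-1)(3s^2+2\nu-1)$. The points $\pm1$ map to $\infty$. The points $\pm iy_0$, where $y_0^2=(2\nu-1)/3$, are attracted to 0, because $p(iy)/i$ is increasing and convex on $[0,y_0]$.

If every critical orbit of a rational map converges to an attracting fixed point or lands on a repelling one, then the Fatou set is the union of the basins of those attracting points ([13], §§8–11 and 16). The only real zero of $p$ is 0, so the given $s$ lies in the Julia set. Moreover, the closure of the forward orbits of the critical values meets the Julia set only at $\infty$.

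Since $0\le N_*(s)/s<1$ for real $|s|\ge2$, the orbit visits $(-2,2)$ infinitely often. Suppose the derivatives are bounded along a subsequence of visits, which we may assume to converge. On a small disc about the limit, the inverse branches of $N_*^n$ along the orbit are univalent and omit $\infty$. By Koebe's one-quarter theorem, their images contain a fixed disc about $s$. This disc then contains no iterated preimage of $\infty$. But those preimages are dense in the Julia set ([13], §4), a contradiction. □

**Proof of Theorem 2.3.** Here $\zeta$ is fixed, constants are independent of $\theta$, and $o(1)$ refers to $\theta\to0$. The last bracket in (2.4) is at least $K^{m-2}$ by convexity, so $F''>0$. Also $F'''(0)=0$.

Fix $a'\in(N_0(a),a)$ and a large $D=s_l>2$. We use three overlapping ranges.

*Outer range, $|w|\ge a'$.* Here $N=N_0+O(\theta)$ in $C^2$ on bounded sets, and $N/w\to N_0/w$ uniformly.

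*Middle range, $D\theta/2\le|w|\le a'$.* For $i=1,2,3$ we have $|F_0^{(i)}|\asymp|w|^{8-i}$ and $F^{(i)}=F_0^{(i)}(1+O(\theta/|w|))$, with constants independent of $D$. For large $D$, it follows that $N/w$ stays in a compact subset of $(0,1)$, that $N'\ge1/C$, and that

$$wN'/N=1+O(|w|+\theta/|w|).\tag{A.1}$$

Orbits in this range decrease geometrically in modulus, so the errors in (A.1) have bounded sum along them. Hence

$$(N^n)'(w)\asymp N^n(w)/w\tag{A.2}$$

whenever $w,\dots,N^{n-1}(w)$ lie in this range. The odd part of $F''$ is $O(\theta|w|^{m-3})$ here, so also

$$N(-w)=-N(w)(1+O(\theta|w|)).\tag{A.3}$$

*Core, $|w|\le D\theta$.* On every bounded range of $s$ we have $F''(\theta s)=\beta^2\theta^6(q(s)+p(1)\theta+O(\theta^2))$ in $C^2$. Thus

$$\frac{N(\theta s)}\theta=s-\frac{p(s)+O(\theta)}{q(s)+p(1)\theta+O(\theta^2)}.\tag{A.4}$$

This rescaled map is $N_*+O(\theta)$ in $C^1$ away from $\pm1$, and $|N|\le1+o(1)$ in the core. If $||s|-1|\le\delta_0\sqrt\theta$, then $|N(\theta s)|=1+O(\delta_0^2)+o(1)$. So for a small fixed $\delta_0$,

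$$||s|-1|\le\delta_0\sqrt\theta\quad\Longrightarrow\quad\theta s\in\mathcal B.\tag{A.5}$$

(a) Since $w-N$ is bounded near 0 uniformly in $\theta$, the function $F'^2/F''=F'\,(w-N)$ converges uniformly on compact sets. So $R\to R_0$ and $S\to S_0>0$ uniformly on compact sets.

As a function of $z=w+K$, the polynomial $F$ is $\gamma z^m/(m(m-1))$ plus a polynomial of degree 12 that tends to $G$. Hence $E$ has degree at most 12, while $F''R$ and $F''S$ have degree at most $m+10$. The coefficients of $F''S$ converge, and that of $z^{m+10}$ is

$$\tfrac{\gamma}{132}(m-12)\big(9(m-13)+6\big)>0.$$

So $S>0$ everywhere for small $\theta$. By (2.3) and continuity, $f$ is convex. Since $F\ge F(0)>0$, we have $f\asymp u^m+v^{3m}$. A coercive polynomial is not affine on any segment, so $f$ is strictly convex.

(b) The first two claims follow from the three range estimates and Lemma 2.1(ii). Taylor expansion gives $b=F^{(4)}(0)/(3F''(0))$, which is negative because $q''(0)=2-4\nu<0$.

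(c) On $U$ we have $N'=O(\zeta)$ and $|N|=1+O(\zeta^2)$, with constants independent of $\zeta$, and $N$ exchanges the two components. Hence there is a 2-cycle at $\pm1+O(\theta)$ that attracts $U$. On it $R=-\zeta^{7/4}+O(\theta)<0$. For $|w|\le1-\zeta$, Lemma 2.1(iii) gives $R_0\ge R_0(1-\zeta)$. This is positive for small $\zeta$, because $R_0'(1)<0$ and $\zeta^{7/4}=o(\zeta)$ as $\zeta\to0$.

(d) By (A.4) and (A.5), for each fixed $i$,

$$|w|=\theta s_i(1+O(\theta^{2/3}))\quad\Longrightarrow\quad w\in\mathcal B.\tag{A.6}$$

This covers $-Kk(\tau_2)=-\theta s_j$ and $-Kk(\tau_1)=-\theta s_{j+7}$.

By (2.2) and the three range estimates, the nonzero critical points of $N$ in $\mathcal I$ are

$$\pm\theta(1+O(\theta^2)),\qquad\pm1+O(\theta),\qquad\pm a+O(\theta).$$

The first two pairs lie in $\mathcal B$. We choose $\theta$ to deal with the third.

Let $a_\theta$ be the critical point near $a$. Given a small $\theta_1$, orbits leave the middle range through its lower end, so there is $n$ such that

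$$\phi(\theta)=\min_{1\le i\le n}N^i(a_\theta)/\theta$$

satisfies $\phi(\theta_1)<D$. The function $\phi$ is continuous. It tends to $\infty$ as $\theta\to0$, since $N_0^i(a)>0$ for all $i$. We take $\theta<\theta_1$ with $\phi(\theta)=D$. Then the orbit of $N(a_\theta)$ stays in the middle range until it hits $D\theta=\theta s_l$ exactly.

If $||w|-a|\le\theta^{1/3}$, then $|N(w)|=N(a_\theta)(1+O(\theta^{2/3}))$. By (A.1) and (A.3), this relative error remains $O(\theta^{2/3})$ throughout the middle range. So (A.6) gives

$$||w|-a|\le\theta^{1/3}\quad\Longrightarrow\quad w\in\mathcal B,\tag{A.7}$$

which proves (d).

(e) Let $V$ be a small fixed neighborhood of $\{r,-r\}$ on which $|N'|\ge1+1/C$. By Lemma 2.1(ii), for small $\theta$ all points of $X\setminus V$ satisfy $|w|<r$. An orbit in $X\setminus V$ loses a fixed amount of modulus at each step in the outer range. It therefore leaves that range in a bounded number of steps, and passes close to $\pm a$ at most once. By (A.7), these steps multiply the modulus of the derivative by at least $\theta^{1/3}/C$. The orbit then descends to the core. So every orbit in $X$ either eventually stays in $V$, where its derivative grows exponentially, or visits the core infinitely often. We consider orbits of the second kind.

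Let $\theta s\in X$ lie in the core, and suppose that $\Lambda=|N(\theta s)|/\theta$ is large. Then $\rho=||s|-1|$ is small, and $\rho>\delta_0\sqrt\theta$ by (A.5). From (A.4) and (2.2),

$$\Lambda\asymp\rho^{-2},\qquad|N'(\theta s)|\asymp\rho^{-3}\asymp\Lambda^{3/2}.$$

If $\theta\Lambda\le a'$, then by (A.2) the derivative at the next return to the core has modulus $\asymp\Lambda^{1/2}$. Otherwise $\Lambda\asymp1/\theta$, and this modulus is at least $\Lambda^{3/2}\cdot\theta^{1/3}\cdot\theta/C$. In both cases it is at least $\Lambda^{1/6}/C$.

We claim that, for small $\theta$ chosen as in (d), every core point of such an orbit has some later return to the core with derivative of modulus at least 2. Otherwise take counterexamples $\theta s_\theta$ with $\theta\to0$ and $s_\theta\to s$. There are three cases.

- The $N_*$-orbit of $s$ converges to 0. Then $\theta s_\theta\in\mathcal B_0$ for small $\theta$, which is false.
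- It reaches $\pm1$. It does so with nonzero derivative, and the next excursion of $\theta s_\theta$ has $\Lambda\to\infty$. The bound $\Lambda^{1/6}/C$ gives a contradiction.
- Neither happens. Then Lemma 2.2 and the $C^1$ convergence in (A.4) give a contradiction after a fixed number of steps.

Since $N'\ne0$ on $X$, it follows that $\sup_n|(N^n)'(w)|=\infty$ for every $w\in X$. Cover the compact set $X$ by finitely many open sets, on each of which one iterate has derivative greater than 2 in modulus. Composing these iterates along orbits proves (e). □
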